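# The Complexity of the Inner Loop of the Kernel Descent Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel descent trains a variational quantum algorithm by repeatedly measuring a classical model of order $L$ and then minimizing it. In this article we ask how hard it is to minimize this model *globally*, to a fixed relative accuracy, for circuits with $m$ parameters. For $L=1$, and for the model of quantum analytic descent, polynomial time suffices. For $L=2$ we give a deterministic algorithm with running time $m^{O(\log m)}$. Under the Exponential Time Hypothesis, its exponent is optimal up to a power of $\log\log m$. For $L\ge3$ the problem is at least as hard as approximating the injective norm of a tensor. Our algorithm rests on a trust region that is implicit in the kernel: for $m>L$, every global minimizer of a non-zero model lies within distance $11\sqrt L$ of the development point.

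## 1 INTRODUCTION

Several optimizers for variational quantum algorithms (VQAs) consist of two nested loops. The outer loop uses a quantum device to build a classical model of the objective function, and the inner loop minimizes the model. Quantum analytic descent, due to Koczor and Benjamin [2], uses a trigonometric model of second order. Kernel descent, due to Simon, Eble and Radons [1], uses a reproducing kernel to obtain models of any order $L$. For $L=2$ it needs slightly fewer circuit evaluations than quantum analytic descent, and its model is exact on all coordinate planes rather than only on the axes.

The method for the inner loop is deliberately left unspecified in [1], and the experiments there use gradient steps. Since the data are expensive, it is natural to ask whether a classical computer can find the *best* point of the model. Minimizing the true objective is NP-hard [3], and global methods that interpolate it on a full grid [4] scale exponentially with the number $m$ of parameters. The model, however, is a very special function. To our knowledge, the complexity of minimizing it has not been studied for either optimizer.

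In this article we show that the answer separates the two optimizers. The inner problem of quantum analytic descent has a polynomial-time approximation scheme, as does that of kernel descent with $L=1$. For $L=2$, quasi-polynomial time is sufficient. It is also necessary under the Exponential Time Hypothesis (ETH), which asserts that 3SAT with $n_0$ clauses cannot be decided in time $2^{o(n_0)}$ [5].

We also prove that the models confine their minimizers to a ball whose radius depends only on $L$. This bears on a robustness effect reported in [1], where the inner loop tended to remain near the development point even at large learning rates.

**Content and Structure:** Section 2 states the results, proves the confinement property, and develops the algorithms. Section 3 contains the lower bounds, and Section 4 lists open problems. Two technical lemmas are proved in the appendix.

## 2 ALGORITHM

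We formulate the problem in Section 2.1 and collect properties of the models in Section 2.2. Section 2.3 outlines the algorithm, Section 2.4 gives the details, and Section 2.5 relates it to earlier work.

### 2.1 Setting

As in [1], let $f(\theta)=\langle\psi(\theta)|\mathcal M|\psi(\theta)\rangle$, where each of the $m$ parameters enters through one gate $\exp(-i\theta_jG_j/2)$ whose generator has eigenvalues $\pm1$. Let $1\le L<m$. In terms of the displacement $\vartheta$ from a development point $\theta_0$, the model of kernel descent is

$$g(\vartheta)=\sum_q f(\theta_0+q)\prod_{j=1}^m\frac{1+2\cos(\vartheta_j-q_j)}3,\tag{1}$$

where $q$ runs over the points of $\{0,\pm\frac{2\pi}3\}^m$ with at most $L$ non-zero entries.

For $\kappa\in\{\frac12,\frac23\}$, set $k(t)=1-\kappa(1-\cos t)$. Let $V_L$ be the span of the products $\prod_jw_j(\vartheta_j)$ with $w_j\in\{k,\sin,1-\cos\}$ and $w_j\ne k$ for at most $L$ indices. If $\kappa=\frac23$, then $k(t\mp\frac{2\pi}3)=(1-\cos t\pm\sqrt3\sin t)/3$, so (1) lies in $V_L$. This remains true if the values of $f$ are noisy.

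Conversely, every element of this space occurs as a model. Apply $R_Y(\theta_j)$ to the $j$-th of $m$ qubits and take $\theta_0=0$. Let $\mathcal M$ range over linear combinations of products of at most $L$ operators $X_j$ or $I-Z_j$ on distinct qubits. The resulting objectives form a space of dimension $\dim V_L$. Each is determined by its values on the $L$-dimensional coordinate subspaces, where it agrees with its model [1, Theorem 3(ii)]. Hence $f\mapsto g$ is injective, and therefore onto.

Wherever no $k(\vartheta_j)$ vanishes, an element of $V_2$ can be written as

$$g(\vartheta)=Q(x,y)\prod_jk(\vartheta_j),\qquad x_j=\frac{\sin\vartheta_j}{k(\vartheta_j)},\quad y_j=\frac{2(1-\cos\vartheta_j)}{k(\vartheta_j)},$$

$$Q(x,y)=c+a^\top x+b^\top y+x^\top Cx+y^\top Bx+y^\top Ay.\tag{2}$$

Here $A,B,C$ have zero diagonal, and $A,C$ are symmetric. The model of quantum analytic descent [2, Eq. (6)] is the case $\kappa=\frac12$, $A=B=0$.

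The input to our problem is the list of coefficients of $g$. We call $\vartheta$ an *$\varepsilon$-minimizer* if

$$g(\vartheta)\le\min g+\varepsilon\|g\|_\infty.$$

Since $m>L$, the model has a zero, so $\|g\|_\infty$ is within a factor $2$ of $\max g-\min g$.

**Theorem 1.** *Let $0<\varepsilon<\frac12$. The following holds for deterministic algorithms.*

*(i) For kernel descent with $L=1$, an $\varepsilon$-minimizer can be found with $O(m^4\varepsilon^{-3})$ arithmetic operations.*

*(ii) For quantum analytic descent, an $\varepsilon$-minimizer can be found in time $m^{O_\varepsilon(1)}$.*

*(iii) For kernel descent with $L=2$, an $\varepsilon$-minimizer can be found in time $m^{O(\varepsilon^{-4}+\varepsilon^{-2}\log m)}$.*

*(iv) There are constants $\varepsilon_0,c_0>0$ such that, under ETH, $\varepsilon_0$-minimizers for kernel descent with $L=2$ cannot be found in time $m^{O(\log m/(\log\log m)^{c_0})}$. For every fixed rational $R>0$, the same holds for minimization over the ball $\|\vartheta\|\le R$, with $\varepsilon_0$ depending on $R$.*

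*(v) Given a trilinear form $\mathcal T$ on $\mathbb R^N$, one can construct in polynomial time a kernel descent model in $V_3$ with $m=3N^2$, any $\varepsilon$-minimizer of which determines*

$$\|\mathcal T\|_{\rm inj}=\max_{\|\xi\|=\|\xi'\|=\|\xi''\|=1}\mathcal T(\xi,\xi',\xi'')$$

*up to relative error $\varepsilon+O(N^{-1/2})$.*

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Squares and square roots of vectors are taken entrywise. Running times omit a factor polynomial in the bit length of the input.

### 2.2 Technical preliminaries

Set $h(t)=1-|k(t)|$ and $s(\vartheta)=\sum_jh(\vartheta_j)$. We have $h(t)=\kappa(1-\cos t)$ where $k(t)\ge0$, and $\frac23\le h(t)\le\kappa(1-\cos t)$ elsewhere. Consequently,

$$\frac{2t^2}{3\pi^2}\le\frac{1-\cos t}3\le h(t)\le\frac{t^2}3\qquad(|t|\le\pi).\tag{3}$$

The next result is an analogue of the restricted-range inequalities for weighted polynomials [6]. None of its constants depends on $m$.

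**Theorem 2.** *Let $0\ne g\in V_L$.*

*(i) If $s=s(\vartheta)\ge L$, then $|g(\vartheta)|\le(4es/L)^Le^{-s}\|g\|_\infty$.*

*(ii) If $\kappa=\frac23$, then $\min g\le-4^{-L-1}\|g\|_\infty$.*

*(iii) If $\kappa=\frac23$, then every global minimizer $\vartheta\in[-\pi,\pi]^m$ satisfies $\|\vartheta\|<11\sqrt L$.*

*Proof.* (i) For $S\subseteq\{1,\dots,m\}$, let $\vartheta_S$ be $\vartheta$ with the entries outside $S$ set to zero. Define

$$\varphi(\lambda)=\sum_S\lambda^{|S|}(1-\lambda)^{m-|S|}\,g(\vartheta_S)\prod_{j\notin S}k(\vartheta_j).$$

If $g=\prod_jw_j$ is one of the spanning products, then

$$\varphi(\lambda)=\prod_j\big(\lambda w_j(\vartheta_j)+(1-\lambda)k(\vartheta_j)w_j(0)\big),$$

and the factors with $w_j=k$ do not depend on $\lambda$. By linearity, $\varphi$ always has degree at most $L$. Moreover, $\varphi(1)=g(\vartheta)$, and for $0\le\lambda\le1$,

$$|\varphi(\lambda)|\le\|g\|_\infty\prod_j\big(1-(1-\lambda)h(\vartheta_j)\big)\le\|g\|_\infty e^{-(1-\lambda)s}.$$

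Thus $|\varphi|\le e^{L-s}\|g\|_\infty$ on $[0,L/s]$. By the extremal property of the Chebyshev polynomial $T_L$, extrapolating to $\lambda=1$ costs at most a factor $T_L(2s/L-1)\le(4s/L)^L$.

(ii) Since $k(0)=1$ and $k(\pi)=-\frac13$, we can add mass at most $3$, at $0$ or at $\pi$, to any unit point mass so that $k$ integrates to zero. Do this in the first $L+1$ coordinates of a maximizer of $g$, and keep the other coordinates fixed. Each spanning product has a factor $k$ among these coordinates, so $g$ integrates to zero against the product measure. Hence $\min g\le0$ and $\max g+(4^{L+1}-1)\min g\le0$.

(iii) For $s\ge8L$, the factor in (i) is at most $(32e^{-7})^L<16^{-L}\le4^{-L-1}$. By (ii), minimizers therefore have $s<8L$, and (3) gives $\|\vartheta\|^2<12\pi^2L<121L$. ∎

The order $\sqrt L$ is optimal, since the only minimizer of $-\prod_{j\le L}(1-\cos\vartheta_j)\prod_{j>L}k(\vartheta_j)$ on the torus has norm $\pi\sqrt L$.

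Part (i) also applies to inner loops that do not reach a minimizer. If $g(0)\le-\gamma\|g\|_\infty$ with $\gamma>0$, then every $\vartheta\in[-\pi,\pi]^m$ with $g(\vartheta)\le g(0)$ satisfies $\|\vartheta\|^2=O(L+\log(1/\gamma))$.

For $g\in V_2$ as in (2), let $B_i$ denote the $i$-th row of $B$ and set

$$\nu(g)=\max\Big\{|c|,\ \|a\|,\ \|b\|_\infty,\ \|C\|,\ \max_i\|B_i\|,\ \max_{i,j}|A_{ij}|\Big\},$$

$$\hat g(\vartheta)=e^{-\kappa\|\vartheta\|^2/2}\,Q(\vartheta,\vartheta^2).$$

Writing $|u|=\|x\|+\|y\|_1$ for $u=(x,y)$, we have

$$|Q(u)|\le\nu(g)(1+|u|)^2,\qquad|Q(u)-Q(u')|\le\nu(g)(1+|u|+|u'|)\,|u-u'|.\tag{4}$$

The following lemma is proved in the appendix.

**Lemma 3.** *For $g\in V_2$ in any number of variables, and with absolute implied constants:*

*(i) $\nu(g)=\Theta(\|g\|_\infty)$.*

*(ii) $|g(\vartheta)-\hat g(\vartheta)|=O(\nu(g)\|\vartheta\|_\infty^2)$ for all $\vartheta$.*

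### 2.3 Strategy

By Theorem 2, it suffices to compete with the best point in a ball of bounded radius. We proceed in four steps:

1. Guess the few large coordinates of that point. On the remaining coordinates, $g$ is close to $\hat g$.
2. Guess enough information to make the cubic and quartic terms of $\hat g$ linear in the first and second moments of $\vartheta$. This gives a convex relaxation.
3. Search the relaxation for a solution whose covariance has small Frobenius norm.
4. Round this solution to a point.

### 2.4 Description of the algorithm

Fix $g\in V_2$, a radius $R\ge1$ and an accuracy $0<\eta<\frac12$. Implied constants may depend on $R$. Using Lemma 3(i), rescale $g$ so that $\|g\|_\infty=\Theta(1)$. Let $\vartheta^*$ minimize $g$ on the ball of radius $R$. To *guess* a quantity means to try all candidates for it. We analyze the run in which all guesses are correct.

**Large coordinates.** The set $J=\{j:|\vartheta_j^*|>\eta\}$ has at most $R^2/\eta^2$ elements. Guess $J$, and guess the corresponding entries to precision $\eta^3$. There are $m^{O(\eta^{-4})}$ candidates. In each variable, $g$ is a trigonometric polynomial of degree one, and hence $\|g\|_\infty$-Lipschitz. The rounding therefore costs $O(\eta)$.

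Freeze these coordinates. The resulting function, which we again call $g$, belongs to $V_2$ in the remaining variables. Its supremum norm has not increased, so $\nu(g)=O(1)$. If $A$ was zero, it remains zero. Let $z$ consist of the remaining entries of $\vartheta^*$, so that $\|z\|\le R$ and $\|z\|_\infty\le\eta$.

**The relaxation.** Let $\hat p$ be the mean of $t$ independent random vectors, each equal to $R^2\mathbf e_j$ with probability $z_j^2/R^2$ and to $0$ with the remaining probability. Then $\mathbb E\hat p=z^2$. A variance computation and Hoeffding's inequality give

$$\mathbb E\|B^\top(\hat p-z^2)\|^2=O(1/t),\qquad\Pr\big[\|A(\hat p-z^2)\|_\infty>\eta\big]\le2me^{-\Omega(t\eta^2)}.$$

The vector $\hat p$ takes at most $(m+1)^t$ values. We can therefore guess

- a vector $v$ with $\|B^\top z^2-v\|\le\eta$, among $m^{O(\eta^{-2})}$ candidates;
- a vector $w$ with $\|Az^2-w\|_\infty\le\eta$, among $m^{O(\eta^{-2}\log m)}$ candidates. If $A=0$, we simply take $w=0$.

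For a vector $\mu$ and a symmetric matrix $S$ with diagonal $p$, define

$$\Lambda(\mu,S)=c+(a+v)^\top\mu+(b+w)^\top p+\operatorname{tr}(CS).$$

Guess $\rho\in[0,R^2]$ within $\eta$ of $\|z\|^2$, and $\beta$ within $\eta$ of $\Lambda(z,zz^\top)=O(1)$. Let $\mathcal K$ be the set of pairs $(\mu,S)$ such that $S\succeq\mu\mu^\top$, $\|p\|_\infty\le2\eta^2$, and

$$\max\big\{|\operatorname{tr}S-\rho|,\ \|B^\top p-v\|,\ \|Ap-w\|_\infty,\ |\Lambda(\mu,S)-\beta|\big\}\le2\eta.$$

This set is compact and convex, and it contains $(z,zz^\top)$. On $\mathcal K$ we have $\operatorname{tr}S\le4R^2$ and

$$c+a^\top\mu+b^\top p+\operatorname{tr}(CS)+p^\top B\mu+p^\top Ap=\beta+O(\eta).\tag{5}$$

**Reducing the covariance.** For a vector $u$, the matrix

$$M_u(\mu,S)=(S-\mu\mu^\top)+(\mu-u)(\mu-u)^\top$$

is an affine function of $(\mu,S)$ and is positive semidefinite on $\mathcal K$. Set $\gamma=\eta^2/(4R)$. We build a tree of depth $\lceil R^2/\gamma^2\rceil$ with root $u=0$. At a node $u$, compute a pair in $\mathcal K$ that minimizes $\|M_u\|_F$. Let $M$ be the minimizing matrix and $(e_i)$ an orthonormal eigenbasis of $M$. The children of $u$ are the points $u\pm\gamma e_i$. The tree has $m^{O(\eta^{-4})}$ nodes.

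**Lemma 4.** *The pair computed at some node satisfies $\|S-\mu\mu^\top\|_F\le\eta^2$.*

*Proof.* Since $0\preceq S-\mu\mu^\top\preceq M$, it suffices to find a node with $\|M\|_F\le\eta^2$. Consider a node with $\|z-u\|\le R$, as is the case at the root, and suppose that $\|M\|_F>\eta^2$. Then $\|u\|\le2R$, so

$$\operatorname{tr}M\le(\sqrt{\operatorname{tr}S}+\|u\|)^2\le16R^2.$$

The matrix $M$ has least norm in a convex set containing $(z-u)(z-u)^\top$. Hence

$$(z-u)^\top M(z-u)\ge\|M\|_F^2>\eta^4.$$

Expanding in the eigenbasis gives an index $i$ with $|e_i^\top(z-u)|>\gamma$. One of the two corresponding children $u'$ satisfies $\|z-u'\|^2<\|z-u\|^2-\gamma^2$. This cannot happen $\lceil R^2/\gamma^2\rceil$ times in succession. ∎

**Rounding.** Let $\zeta$ be a vector of four-wise independent uniform signs. It can be drawn from an explicit sample space of polynomial size [7].

**Lemma 5.** *Let $(\mu,S)\in\mathcal K$, and suppose that $\Sigma=S-\mu\mu^\top$ satisfies $\|\Sigma\|_F\le\eta^2$. Then $\Theta=\mu+\Sigma^{1/2}\zeta$ satisfies $\mathbb Eg(\Theta)=g(z)+O(\eta)$.*

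*Proof.* We have $\mathbb E\Theta=\mu$ and $\mathbb E\Theta\Theta^\top=S$. With $D=\Sigma^{1/2}$, four-wise independence gives $\mathbb E\Theta_j^4\le3p_j^2$ and

$$\operatorname{Cov}(\Theta_i^2,\Theta_j)=2\mu_i\Sigma_{ij},\qquad\operatorname{Cov}(\Theta_i^2,\Theta_j^2)=4\mu_i\mu_j\Sigma_{ij}+2\Sigma_{ij}^2-2\sum_lD_{il}^2D_{jl}^2.$$

Note that $\sum_{i,j,l}D_{il}^2D_{jl}^2=\sum_l\Sigma_{ll}^2$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_{i,j}B_{ij}\operatorname{Cov}(\Theta_i^2,\Theta_j)\Big|\le2\nu(g)\|\mu\|\|\Sigma\|_F,\qquad\sum_{i,j}|\operatorname{Cov}(\Theta_i^2,\Theta_j^2)|\le4\|\mu\|^2\|\Sigma\|_F+4\|\Sigma\|_F^2.$$

Both bounds are $O(\eta^2)$. With (5), this yields $\mathbb EQ(\Theta,\Theta^2)=\beta+O(\eta)$. It also shows that $r=\|\Theta\|^2$ satisfies $\mathbb E(r-\rho)^2=O(\eta^2)$. By (4),

$$|\hat g(\Theta)-e^{-\kappa\rho/2}Q(\Theta,\Theta^2)|\le\min\{1,|r-\rho|\}\cdot O((1+r)^2)=O(|r-\rho|+|r-\rho|^2).$$

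Hence $\mathbb E\hat g(\Theta)=e^{-\kappa\rho/2}\beta+O(\eta)=\hat g(z)+O(\eta)$, where the last step is (5) at $(z,zz^\top)$. Finally,

$$\mathbb E\|\Theta\|_\infty^2\le\Big(3\sum_jp_j^2\Big)^{1/2}=O(\eta)$$

and $\|z\|_\infty\le\eta$. Lemma 3(ii) thus lets us replace $\hat g$ by $g$ on both sides. ∎

The steps are collected in Algorithm 1.

> **Algorithm 1: Global inner loop**
>
> **Input:** model $g\in V_2$, radius $R$, accuracy $\eta$
>
> **Output:** displacement $\vartheta\in\mathbb R^m$
>
> 1. For each guess of $J$, the frozen entries, $v$, $w$, $\rho$ and $\beta$, form $\mathcal K$. Discard the guess if no point of $\mathcal K$ is found.
> 2. For each remaining guess, build the tree and compute the pair $(\mu,S)$ at every node.
> 3. For each pair and each $\zeta$ in the sample space, record $\mu+(S-\mu\mu^\top)^{1/2}\zeta$ together with the frozen entries.
> 4. Return the recorded point at which the input model is smallest.

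**Theorem 6.** *Algorithm 1 returns a point $\vartheta$ with*

$$g(\vartheta)\le\min_{\|\vartheta'\|\le R}g(\vartheta')+O_R(\eta\|g\|_\infty).$$

*It runs in time $m^{O_R(\eta^{-4}+\eta^{-2}\log m)}$, and in time $m^{O_R(\eta^{-4})}$ if $A=0$.*

*Proof.* Lemmas 4 and 5 give the error bound, and the guesses and nodes were counted above. For the correct guess, $\mathcal K$ contains a ball of radius $(\eta/m)^{O(1)}$ around $(z,zz^\top+tI)$, for a suitable $t=(\eta/m)^{O(1)}$. The ellipsoid method [8] therefore solves each convex program to any inverse-polynomial precision in polynomial time. By strong convexity of $\|\cdot\|_F^2$, this also approximates $M$. The inequalities in the proof of Lemma 4 tolerate such errors once $\gamma$ is halved. ∎

*Proof of Theorem 1(i)–(iii).* For (iii), Theorem 2(iii) allows us to take $R=16$ and $\eta=\Theta(\varepsilon)$ in Theorem 6.

For (ii), suppose first that $\min g<-\frac\varepsilon2\|g\|_\infty$. Then Theorem 2(i) and (3) bound the norm of a minimizer in terms of $\varepsilon$. Otherwise, the zero $(\pi,\pi,\pi,0,\dots,0)$ of $g$ is an $\frac\varepsilon2$-minimizer. In both cases, a ball of radius $R=R(\varepsilon)$ contains an $\frac\varepsilon2$-minimizer. Now choose $\eta$ in terms of $R$ and $\varepsilon$, and apply Theorem 6 with $A=0$.

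For (i), normalize $g$ as above and restrict each coordinate to a grid of mesh $\varepsilon/m$, at a total cost of $O(\varepsilon)$. Split $\vartheta=(\alpha,\alpha')$ into a prefix and a suffix, and write $\Pi(\alpha)=\prod_jk(\alpha_j)$. On the spanning products of $V_1$ one checks that

$$g(\alpha,\alpha')=g(\alpha,0)\Pi(\alpha')+\Pi(\alpha)\big(g(0,\alpha')-g(0,0)\Pi(\alpha')\big).$$

So a prefix matters only through the bounded pair $(\Pi(\alpha),g(\alpha,0))$, and the dependence is $O(1)$-Lipschitz. The same identity updates this pair in $O(1)$ operations when a coordinate is appended.

Extend the prefixes one coordinate at a time, and keep only one prefix for each cell of side $\varepsilon/m$ in the plane of pairs. Each of the $m$ stages loses $O(\varepsilon/m)$ and takes $O(m^3/\varepsilon^3)$ operations. Rescaling $\varepsilon$ by a constant completes the proof. ∎

### 2.5 Comparison with existing approaches

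#### 2.5.1 Comparison with other second-order models

The terms $y^\top Bx$ and $y^\top Ay$ in (2) allow kernel descent to be exact on coordinate planes. By Theorem 6, the first of them can be added to quantum analytic descent while retaining polynomial time, for either value of $\kappa$. The separation in Theorem 1 is therefore due to $A$, which couples the factors $1-\cos\vartheta_i$ and $1-\cos\vartheta_j$.

A Euclidean trust region makes the second-order Taylor model efficiently solvable [9]. By Theorem 1(iv), no trust region of fixed radius does the same for kernel descent with $L=2$.

#### 2.5.2 Comparison with optimization over product states

The lists for $v$ and $w$ come from Maurey's sampling argument, as used by Lipton, Markakis and Mehta [10] and by Brandão and Harrow [11]. In the separable-state problem of [11], the objective is linear in each of two independent states, so mixed solutions of a relaxation are sufficient. Here the same vector occurs in every slot of an indefinite form, which is why we need Lemmas 4 and 5. The aim of moving a relaxed solution towards rank one is shared with the reweighting method of Barak, Kothari and Steurer [12].

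Bakshi et al. [13], who study the closest product state, also separate large from small coordinates and make a connection with tensor norms. Their accuracy is measured against the Hilbert norm of the state. In our setting this is the Euclidean norm of the coefficients, which can exceed $\|g\|_\infty$ by a factor of order $m$, for instance when all off-diagonal entries of $A$ equal $1$. Guarantees at that scale do not imply Theorem 1.

## 3 LOWER BOUNDS

In this section $\kappa=\frac23$. Section 3.1 provides a hard quartic problem on the sphere. Section 3.2 embeds it into a model of order two, and Section 3.3 treats higher orders.

### 3.1 A quartic problem on the sphere

**Lemma 7.** *There is a constant $\tau_0>0$ with the following property. From a 3SAT formula with $n_0$ clauses one can compute, in time $N^{O(1)}$, symmetric matrices $C_0,A_0\in\mathbb Q^{N\times N}$ with*

$$\sqrt{n_0}\le\log N\le\sqrt{n_0}(\log n_0)^{O(1)},\qquad\|C_0\|=O(1),\qquad\max_{i,j}|(A_0)_{ij}|=O(1).$$

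*The minimum of $F(\xi)=\xi^\top C_0\xi+(\xi^2)^\top A_0\xi^2$ over unit vectors is at most $-2\tau_0$ if the formula is satisfiable, and at least $-\tau_0$ otherwise.*

The construction is a variant of the two-prover protocol of Natarajan and Zhang [14], which builds on Chen and Drucker [15] and on Aaronson, Impagliazzo and Moshkovitz [16]. The appendix gives a direct proof of the form that we need.

### 3.2 Kernel descent with $L=2$

We cannot simply use $C_0$ and $A_0$ as coefficients in (2). A single coordinate equal to $\pi$ reverses the sign of the other terms, so a large penalty would turn into a reward. We therefore first construct a model whose near-minimizers lie close to a sphere and have only small entries. We then add $F$ as a perturbation.

Divide $m=N^2$ coordinates into $N$ blocks of size $N$. Define $W:\mathbb R^m\to\mathbb R^N$ by summing each block and dividing by $\sqrt N$. Then $WW^\top=I$, and $P=W^\top W$ is the orthogonal projection that averages each block.

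Write $h_j=h(\vartheta_j)$, $s=s(\vartheta)$ and $\omega_j=|\sin\vartheta_j|e^{h_j}$. We have $\sin^2t\le3h(t)$ for all $t$, and $e^t\le1+2t$ on $[0,1]$. Hence $\omega_j\le\sqrt{3h_j}+2h_j$, and so

$$\|W\omega\|\le\sqrt3\,\|P\sqrt h\|+2s/\sqrt N.\tag{6}$$

Let $R$ be the radius in Theorem 1(iv), with $R=\infty$ for the unconstrained problem. Implied constants may depend on $R$. By periodicity, it suffices to consider

$$\Omega=\{\vartheta\in[-\pi,\pi]^m:\|\vartheta\|\le R\}.$$

Set $\rho=\min\{R^2,3\}$ and $\phi(r)=re^{-r/3}$. On $[0,R^2]$, the function $\phi$ is maximal at $\rho$. For small $\delta$, the inequality $\phi(r)\ge\phi(\rho)-O(\delta)$ forces $|r-\rho|=O(\sqrt\delta)$ on this interval.

Let $\operatorname{off}(\cdot)$ set the diagonal of a matrix to zero. Let $g_0\in V_2$ have $C=-\operatorname{off}(P)$ and no other non-zero coefficients.

**Lemma 8.** *On $\Omega$ we have $g_0\ge-\phi(\rho)-O(N^{-1/2})$. Suppose that $\delta>0$ is sufficiently small, $N\ge\delta^{-2}$, and $\vartheta\in\Omega$ satisfies $g_0(\vartheta)\le-\phi(\rho)+\delta$. Then $\|\vartheta\|_\infty^2=O(\delta)$, and there is a unit vector $\xi$ with*

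$$\|\vartheta-\sqrt\rho\,W^\top\xi\|=O(\sqrt\delta).$$

*Proof.* For $i\ne j$ we have $\prod_{l\ne i,j}|k(\vartheta_l)|\le e^{-s+h_i+h_j}$. Together with (6), this gives

$$|g_0(\vartheta)|\le e^{-s}\|W\omega\|^2\le\phi(3s)-3e^{-s}\|(I-P)\sqrt h\|^2+O(N^{-1/2}).$$

By (3), $3s\le R^2$, which proves the first claim.

Under the further assumptions, the same inequality yields $s=O(1)$ and $\|(I-P)\sqrt h\|^2=O(\delta)$. Since $\|P\sqrt h\|_\infty^2\le s/N$, we obtain $\max_jh_j=O(\delta)$. Thus $\|\vartheta\|_\infty^2=O(\delta)$ by (3). With $r=\|\vartheta\|^2$, Lemma 3(ii) now gives

$$-g_0(\vartheta)=\phi(r)-e^{-r/3}\|(I-P)\vartheta\|^2+O(\delta).$$

Hence $|r-\rho|$ and $\|(I-P)\vartheta\|$ are both $O(\sqrt\delta)$. Take $\xi=W\vartheta/\|W\vartheta\|$. ∎

*Proof of Theorem 1(iv).* Let $g_1\in V_2$ have

$$C=\rho^{-1}\operatorname{off}(W^\top C_0W),\qquad A=\rho^{-2}\operatorname{off}(NW^\top A_0W),$$

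and no other non-zero coefficients. The entries of $NW^\top A_0W$ are entries of $A_0$, and those of $W^\top C_0W$ are $O(1/N)$. Thus $\nu(g_0)$ and $\nu(g_1)$ are $O(1)$, and by Lemma 3(i) so are $\|g_0\|_\infty$ and $\|g_1\|_\infty$.

For a unit vector $\xi$, the point $\vartheta_\xi=\sqrt\rho\,W^\top\xi$ lies in $\Omega$ and has $\|\vartheta_\xi\|_\infty^2\le3/N$. Direct substitution and Lemma 3(ii) give

$$g_0(\vartheta_\xi)=-\phi(\rho)+O(1/N),\qquad g_1(\vartheta_\xi)=e^{-\rho/3}F(\xi)+O(1/N),\tag{7}$$

and the second identity also holds for $\hat g_1$.

Let $g=g_0+\eta g_1$ for a small rational constant $\eta>0$, and assume $N\ge\eta^{-3}$. By (7), a minimizer $\vartheta$ of $g$ on $\Omega$ satisfies $g_0(\vartheta)\le-\phi(\rho)+O(\eta)$. Apply Lemma 8 with $\delta=\Theta(\eta)$. For the resulting $\xi$, Lemma 3(ii) and (4) show that

$$g_1(\vartheta)=\hat g_1(\vartheta_\xi)+O(\sqrt\eta)\ge e^{-\rho/3}\min F-O(\sqrt\eta).$$

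Combining this with the lower bound on $g_0$, and using (7) for the opposite inequality, we obtain

$$\min_\Omega g=-\phi(\rho)+\eta e^{-\rho/3}\min F+O(\eta^{3/2}).$$

Fix $\eta$ so small that the error term is at most $\eta e^{-\rho/3}\tau_0/4$. The two cases of Lemma 7 are then separated by a constant, while $\|g\|_\infty=O(1)$. For a sufficiently small constant $\varepsilon_0$, evaluating $g$ at an $\varepsilon_0$-minimizer therefore decides satisfiability.

Finally, $(\log m)^2\le n_0(\log n_0)^{O(1)}$ and $\log\log m\ge\frac12\log n_0$. If $c_0$ is large enough, a running time of $m^{O(\log m/(\log\log m)^{c_0})}$ is $2^{o(n_0)}$, contradicting ETH. ∎

By Section 2.1, these hard models already arise from a single layer of $R_Y$ gates and a 2-local observable.

### 3.3 Kernel descent with $L\ge3$

*Proof of Theorem 1(v).* With $W$ as above, define

$$\Phi(\vartheta)=W\Big(\sin\vartheta_j\prod_{l\ne j}k(\vartheta_l)\Big)_{j=1}^{N^2}\in\mathbb R^N,$$

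and set $r_0=\sqrt{3/(2e)}$. By (6),

$$\|\Phi(\vartheta)\|\le e^{-s}\|W\omega\|\le\sqrt{3s}\,e^{-s}+O(N^{-1/2})\le r_0+O(N^{-1/2}).$$

Conversely, Taylor expansion gives $\|\Phi(\sqrt{3/2}\,W^\top\xi)-r_0\xi\|=O(1/N)$ for every unit vector $\xi$.

On three disjoint groups of variables, set $g=\mathcal T(\Phi(\vartheta),\Phi(\vartheta'),\Phi(\vartheta''))$. Then $g\in V_3$, and $g$ is odd in $\vartheta$. It follows that

$$-\min g=\|g\|_\infty=\big(r_0^3+O(N^{-1/2})\big)\|\mathcal T\|_{\rm inj}.\qquad∎$$

Since $V_3\subseteq V_L$, the reduction applies to every $L\ge3$. Approximating the injective norm includes the best separable state problem [17]. A quasi-polynomial approximation scheme for $L=3$ would therefore imply $\mathsf{QMA}(2)\subseteq\mathsf{EXP}$; see [18] for the state of that problem.

## 4 CONCLUSION

We have determined the cost of solving the inner problem of kernel descent globally, to fixed accuracy, for the two orders tested in [1]. It is polynomial for $L=1$. For $L=2$ it is quasi-polynomial under ETH, whereas quantum analytic descent remains polynomial. The two second-order optimizers thus have almost the same quantum cost but different classical complexity.

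These are worst-case results about the model. Algorithm 1 is not intended as a practical routine, and a minimizer of the model need not decrease the true objective. We leave the following questions open:

- Can the factor $(\log\log m)^{O(1)}$ between the exponents in Theorem 1(iii) and (iv) be removed?
- Does the separation persist for the random circuits used in the experiments of [1]?
- Under which assumptions on $f$ does the confinement in Theorem 2 lead to convergence of the outer loop?

## APPENDIX

### A Proof of Lemma 3

Write $\nu=\nu(g)$.

**The bound $\|g\|_\infty=O(\nu)$.** By continuity, we may assume that no $k(\vartheta_j)$ vanishes. For a set $S$ of indices, obtain $x^S,y^S$ from $x,y$ by zeroing the entries outside $S$ and multiplying by $\prod_{l\in S}k(\vartheta_l)$. Let $\sigma=s(\vartheta_S)$. For $j\in S$ we have $\prod_{l\in S\setminus\{j\}}|k(\vartheta_l)|\le e^{1-\sigma}$. By (3), $\sin^2t\le2(1-\cos t)\le6h(t)$. Hence

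$$\|x^S\|^2\le6\sigma e^{2-2\sigma}=O(1),\qquad\|y^S\|_1\le6\sigma e^{1-\sigma}=O(1).$$

Taking all indices for $S$ bounds the contributions of $a$ and $b$, and that of $c$ is at most $\nu$. Since $C$ has zero diagonal, a uniformly random $S$ satisfies

$$x^\top Cx\prod_lk(\vartheta_l)=4\,\mathbb E\big[(x^S)^\top Cx^{S^c}\big]=O(\nu).$$

The same identity with $(y^S)^\top Bx^{S^c}$ and $(y^S)^\top Ay^{S^c}$ bounds the other two terms.

**The bound $\nu=O(\|g\|_\infty)$.** Assume $\|g\|_\infty\le1$. For $\|\vartheta\|^2\le2$ we have $\prod_jk(\vartheta_j)\ge1-\|\vartheta\|^2/3\ge\frac13$, so $|Q(x,y)|\le3$.

The polynomial $Q$ is affine in $(x_i,y_i)$. Moreover, $x_i$ is odd and $y_i$ is even in $\vartheta_i$. Taking the second difference at $\vartheta_i=-1,0,1$ therefore gives

$$b_i+(Bx)_i+2(Ay)_i=O(1)\qquad(\|\vartheta\|\le1).$$

The odd part $(Bx)_i$ and the even part $b_i+2(Ay)_i$ are then bounded separately. Evaluating the latter at $0$ and at $\mathbf e_j$ bounds $b_i$ and $A_{ij}$. Since $\sin t/k(t)\ge t/2$ on $[0,1]$, every $x$ with $\|x\|\le\frac12$ arises from some $\vartheta$ in the unit ball. This bounds $\|B_i\|$.

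On the unit ball, $\|x\|$ and $\|y\|_1$ are $O(1)$, so all terms of $Q$ that involve $y$ are bounded. Consequently, $c+a^\top x+x^\top Cx=O(1)$ for $\|x\|\le\frac12$. This bounds $|c|$, $\|a\|$ and $\|C\|$.

**Part (ii).** Put $\eta=\|\vartheta\|_\infty$ and $r=\|\vartheta\|^2$. If $\eta>1$, the claim holds because $g$ and $\hat g$ are both $O(\nu)$, by (i) and (4). If $\eta\le1$, Taylor expansion in each coordinate gives

$$\|x-\vartheta\|=O(\eta^2\sqrt r),\qquad\|y-\vartheta^2\|_1=O(\eta^2r),\qquad\sum_j\log k(\vartheta_j)=-\kappa r/2+O(\eta^2r).$$

Both $\prod_jk(\vartheta_j)$ and $e^{-\kappa r/2}$ are at most $e^{-r/5}$. By (4),

$$|g(\vartheta)-\hat g(\vartheta)|=O\big(\nu\eta^2(1+r)^3e^{-r/5}\big)=O(\nu\eta^2).\qquad∎$$

### B Proof of Lemma 7

We use Dinur's quasi-linear PCP theorem, together with her degree reduction [19], in the following form. There are a finite alphabet $\Gamma$ and constants $d,\delta_0>0$ such that a 3SAT formula with $n_0$ clauses can be converted in polynomial time into a system of binary constraints on $n$ variables with labels in $\Gamma$. Here $n_0\le n\le n_0(\log n_0)^{O(1)}$, and each variable occurs in fewer than $d$ constraints. If the formula is satisfiable, so is the system. Otherwise, every labeling violates at least $\delta_0n$ constraints.

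A *letter* is a pair $(u,\alpha)$ of a variable and a label. Two letters *conflict* if they violate a constraint or give different labels to the same variable. Each variable can be in conflict with at most $d$ variables, including itself. Set $\delta=\delta_0/(2d^2)$. In the unsatisfiable case, the following holds:

(∗) For any two labelings $\sigma,\sigma'$, there are at least $\delta n$ ordered pairs $(u,u')$ such that $(u,\sigma(u))$ conflicts with $(u',\sigma'(u'))$.

This is clear if the labelings differ in at least $\delta n$ places. Otherwise, $\sigma$ has at least $\delta_0n/d$ conflicting pairs with itself, and replacing the second copy by $\sigma'$ destroys at most $d\delta n$ of them.

**Construction.** Let $\ell=\lceil\sqrt n\rceil$ and $\mathbb R^N=(\mathbb R^n\otimes\mathbb R^\Gamma)^{\otimes\ell}$, with coordinates indexed by words of $\ell$ letters. Let $E,E'$ be the orthogonal projections onto the constant vectors of $\mathbb R^n$ and $\mathbb R^\Gamma$. With $K=\lceil16d/\delta\rceil$, set

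$$T=(E-K(I-E))\otimes E',\qquad C_0=-\frac1\ell\sum_{i=1}^\ell T^{(i)},$$

where $T^{(i)}$ applies $T$ to the $i$-th factor. The entry of $A_0$ at two words is $\lambda$ if some letter of the first conflicts with some letter of the second, and $0$ otherwise. The constant $\lambda>0$ is chosen below.

For a unit vector $\xi$, draw words $X,X'$ independently from the distribution $\xi^2$. With $\tau=-\xi^\top C_0\xi\le1$, we have

$$F(\xi)=-\tau+\lambda\Pr[X\text{ and }X'\text{ conflict}].$$

Set $\tau_0=1/(2|\Gamma|)$. If $\sigma$ is a satisfying labeling, then

$$\xi=\Big(n^{-1/2}\sum_u\mathbf e_u\otimes\mathbf e_{\sigma(u)}\Big)^{\otimes\ell}$$

has $\tau=1/|\Gamma|$ and produces no conflicts. So $F(\xi)=-2\tau_0$.

Now let the formula be unsatisfiable. If $\tau\le\tau_0$, then $F(\xi)\ge-\tau_0$. It remains to show that $\tau>\tau_0$ forces a conflict probability of at least a constant $c_1>0$. We then take $\lambda=\lceil1/c_1\rceil$.

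**Conditional distributions.** Write $X_i=(u_i,\alpha_i)$, and condition on $X_1,\dots,X_{i-1}$. Let $\chi$ be the corresponding slice of $\xi$, normalized to length one, and set $\tau_i=\chi^\top(T\otimes I)\chi$. Then $\sum_i\mathbb E\tau_i=\ell\tau$.

Define the vectors $\chi_u=|\Gamma|^{-1/2}\sum_\alpha\chi(u,\alpha,\cdot)$, and let $\bar\chi$ be their mean over $u$. By the definition of $T$ and by the Cauchy–Schwarz inequality, respectively,

$$\tau_i=n\|\bar\chi\|^2-K\sum_u\|\chi_u-\bar\chi\|^2,\qquad\Pr[u_i=u\mid X_1,\dots,X_{i-1}]\ge\|\chi_u\|^2.$$

Suppose that $\tau_i>0$. Call $u$ *good* if $\|\chi_u-\bar\chi\|\le\|\bar\chi\|/2$. All but at most $4n/K\le\delta n/(4d)$ variables are good. Each good variable has conditional probability at least $\|\bar\chi\|^2/4\ge\tau_i/(4n)$.

Reveal the letters of $X$ in order. If $\tau_i>0$ and $u_i$ is good, use a fresh coin to *mark* position $i$ with probability

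$$\frac{\tau_i}{4n\Pr[u_i\mid X_1,\dots,X_{i-1}]}.$$

Given the earlier letters and coins, the event that $i$ is marked and $u_i=u$ has probability $\tau_i/(4n)\le1/n$ if $\tau_i>0$ and $u$ is good. Otherwise it has probability zero. Mark the positions of $X'$ independently in the same way. Let $Z$ count the pairs $(i,j)$ of marked positions at which $X_i$ conflicts with $X'_j$.

**First moment.** Condition on the histories before positions $i$ and $j$, and suppose that $\tau_i,\tau'_j>0$. Draw two independent labelings, using for each good variable the conditional distribution of its label. By (∗), at least $\delta n/2$ conflicting pairs have both ends good. So $(i,j)$ is counted with conditional probability at least

$$\frac{\tau_i\tau'_j}{16n^2}\cdot\frac{\delta n}2.$$

The two histories are independent, and $\sum_i\mathbb E\max\{\tau_i,0\}\ge\ell\tau$. Hence

$$\mathbb EZ\ge\frac{\delta\ell^2\tau^2}{32n}\ge\frac{\delta\tau_0^2}{32}.$$

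**Second moment.** By successive conditioning, two distinct positions of one word are both marked and carry prescribed variables with probability at most $n^{-2}$. We sum separately over pairs $(i,j),(i',j')$ that agree in both positions, in one, or in neither. Since $\ell\le2\sqrt n$, this gives

$$\mathbb EZ^2\le\ell^2\frac{nd}{n^2}+2\ell^3\frac{nd^2}{n^3}+\ell^4\frac{(nd)^2}{n^4}\le36d^2.$$

Therefore

$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\Big(\frac{\delta\tau_0^2}{192d}\Big)^2=:c_1,$$

as required. ∎
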